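# Optimal Dictionary Size for Sparse Kernel Transfer Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel approximations of transfer operators become tractable when only a small weighted dictionary of observed transitions is retained. Hou, Bose and Vaidya bounded the error of a $\gamma$-coherent dictionary by order $\varepsilon^{-2}(m^{-1/2}+\sqrt{1-\gamma^2})$, where $m$ is the sample size and $\varepsilon$ is the regularization parameter. We determine, up to an absolute constant, the worst-case dictionary size needed for a given operator-norm accuracy. It is an explicit function of the spectra of the covariance and conditional covariance operators. A deterministic algorithm attains this size with nonnegative weights, and a matching lower bound holds for every pair of spectra, even with signed weights. In particular, every system can be learned with error $\mathcal O(\varepsilon^{-1}m^{-1/2})$ from $o(m)$ retained transitions.**

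## I. Introduction

The Koopman and Perron-Frobenius operators describe a nonlinear system through its linear action on functions. Klus, Schuster and Muandet [1] expressed their versions on a reproducing kernel Hilbert space (RKHS) in terms of covariance operators. The resulting estimator stores every observed transition. Hou, Bose and Vaidya [2] proposed keeping a weighted subset selected by a coherence test. Their error bound contains a term that persists as the sample grows, and it leaves open how many transitions are necessary.

That analysis was extended to mixing processes in [3], and an online sparse method was studied in [4]. Under regularity assumptions, Nyström estimators retain optimal prediction rates [5], with a dense coefficient matrix in place of one weight per transition. See [6], [7] for compression methods designed for scalar regression and conditional distributions.

Two other lines of work are closest to ours. Deterministic row selection approximates a matrix product to accuracy $\theta$ with order $\theta^{-2}$ terms, with a factor given by the stable rank [8]; see [9] for ridge regression. Spectral decay does not improve the exponent in this guarantee. Positive kernel quadrature does exploit decay [10], and its optimal worst-case rate was recently obtained in [11]. However, it approximates a vector, so applying it to a covariance operator requires Hilbert-Schmidt accuracy in a tensor product space.

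In this paper, we find the optimal trade-off between size and operator-norm error for the class of estimators in [2]. We assume neither a rate of eigenvalue decay nor regularity of the dynamics. The main step is a sparsification theorem for products of two factors with arbitrary spectra. Up to constants, it contains both the stable-rank count of [8] and, for empirical measures, the quadrature rate of [11].

## II. RKHS Preliminaries

Let $\kappa$ be a continuous positive semi-definite kernel on a compact subset $\mathbb X$ of a Euclidean space. Its RKHS $\mathcal H$ is separable. Write $\phi(x)=\kappa(x,\cdot)$ and $\kappa_0=\max_x\kappa(x,x)$.

We use the convention $(f\otimes g)h=\langle g,h\rangle f$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm, and $\preceq$ is the positive semi-definite order. The eigenvalues of a positive compact operator are listed as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros.

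For a state $X$ and its successor $Y$, put $C_{XY}=\mathbb E[\phi(X)\otimes\phi(Y)]$. Define $C_{XX}$, $C_{YX}$ and $C_{YY}$ likewise.

## III. Kernel Transfer Operators and the Conditional Covariance Operator

Fix $\varepsilon>0$. As in [2], the target is the regularized kernel Koopman operator

$$\mathcal K_\varepsilon=(C_{XX}+\varepsilon I)^{-1}C_{XY}.$$

Its adjoint is the embedded Perron-Frobenius operator, so our bounds apply to both. We also need the regularized conditional covariance operator (see [12]),

$$C_{Y|X}=C_{YY}-C_{YX}(C_{XX}+\varepsilon I)^{-1}C_{XY}.$$

For a bounded operator $A$, let $r_A=\phi(Y)-A^*\phi(X)$. Completing the square gives

$$\mathbb E[r_A\otimes r_A]+\varepsilon A^*A=C_{Y|X}+(A-\mathcal K_\varepsilon)^*(C_{XX}+\varepsilon I)(A-\mathcal K_\varepsilon).\tag{1}$$

The residual $r=r_{\mathcal K_\varepsilon}$ satisfies

$$\varepsilon\mathcal K_\varepsilon=\mathbb E[\phi(X)\otimes r],\qquad C_{Y|X}=\mathbb E[r\otimes r]+\varepsilon\mathcal K_\varepsilon^*\mathcal K_\varepsilon\preceq C_{YY}.\tag{2}$$

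Our results depend on the system through the sequences

$$a_j=\min\{\lambda_j(C_{XX}),\varepsilon\},\qquad b_k=\lambda_k(C_{Y|X}).\tag{3}$$

Each has sum at most $\kappa_0$. The two relations in (2) bound $\varepsilon\|\mathcal K_\varepsilon\|$ by $\sqrt{\lambda_1(C_{XX})b_1}$ and by $\sqrt{\varepsilon b_1}$, respectively. Hence

$$\varepsilon\|\mathcal K_\varepsilon\|\le\sqrt{a_1b_1}.\tag{4}$$

### A. Dense and Sparse Approximations from Data

Given pairs $(x_i,y_i)$, $i=1,\dots,m$, a tilde denotes a quantity computed from their empirical distribution. Thus $\widetilde{\mathcal K}_\varepsilon$ is the dense estimator, and (1)–(4) also hold with tildes. A *sparse estimator* with dictionary $\mathcal D$ and real weights $\alpha,\beta$ is

$$\widehat{\mathcal K}_\varepsilon=(\widehat C_{XX}+\varepsilon I)^{-1}\widehat C_{XY},\quad \widehat C_{XX}=\sum_{i\in\mathcal D}\beta_i\,\phi(x_i)\otimes\phi(x_i),\quad \widehat C_{XY}=\sum_{i\in\mathcal D}\alpha_i\,\phi(x_i)\otimes\phi(y_i),\tag{5}$$

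provided the inverse exists.

For i.i.d. data, a $\gamma$-coherent dictionary and projection weights, [2, Theorem 1] states that, with probability at least $1-\delta$,

$$\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le\left[\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt m}+\Big(1-\frac{|\mathcal D|}m\Big)\sqrt{1-\gamma^2}\right]\mathcal O(\varepsilon^{-2}).\tag{6}$$

Its proof assumes that $\widehat C_{XX}\succeq0$.

## IV. Optimal Sparse Learning of the Kernel Koopman Operator

For nonnegative, nonincreasing, summable sequences $a,b$ and $\theta>0$, define

$$h_a(z)=\min_{j\ge1}\{j-1+a_jz\},\qquad \mathsf d(\theta)=\sum_{k\ge1}h_a\Big(\frac{b_k}{\theta^2}\Big)+\sum_{j\ge1}h_b\Big(\frac{a_j}{\theta^2}\Big).\tag{7}$$

The function $h_a$ is concave and nondecreasing on $[0,\infty)$, and $\mathsf d$ is monotone in both sequences. Moreover,

$$\min\{1,a_1z\}\le h_a(z)\le a_1z,\qquad \mathsf d(\theta/c)\le c^2\mathsf d(\theta)\quad(c\ge1).\tag{8}$$

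In our main result, $\mathsf d$ uses the sequences (3), and $\widetilde{\mathsf d}$ uses their empirical versions.

**Theorem 1.** *There are an absolute constant $c_0$ and a deterministic algorithm that, given the data and $\varepsilon,\theta>0$, returns an estimator (5) with $\alpha=\beta\ge0$ and the following properties.*

*(i) For every data set,*

$$\|\widehat{\mathcal K}_\varepsilon-\widetilde{\mathcal K}_\varepsilon\|\le\theta/\varepsilon,\qquad|\mathcal D|\le c_0\,\widetilde{\mathsf d}(\theta).$$

*(ii) Suppose the data are i.i.d. Let $\delta\in(0,1)$ and $L=\log(12m/\delta)$. With probability at least $1-\delta$,*

$$\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le\frac1\varepsilon\left(4\kappa_0\sqrt{\frac{\log(4/\delta)}m}+\theta\right),\tag{9}$$

*and, if $m\varepsilon\ge16\kappa_0L$, also*

$$|\mathcal D|\le c_0\left(4\,\mathsf d(\theta)+\frac{42\kappa_0^2L}{m\theta^2}\right).\tag{10}$$

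The size $\mathsf d(\theta)$ is also necessary.

**Theorem 2.** *Let $a,b$ be nonnegative, nonincreasing, summable sequences with $a_1\le\varepsilon$, and let $0<\theta\le\sqrt{a_1b_1}/4$. There are a finite set $\mathbb X$, a kernel with $\kappa_0\le\sum_j(a_j+b_j)$, and a law of $(X,Y)$ with*

$$\lambda_j(C_{XX})\le a_j,\qquad\lambda_k(C_{Y|X})\le\lambda_k(C_{YY})\le b_k\qquad\text{for all }j,k,$$

*for which the following holds. Every operator (5), built from arbitrary pairs in $\mathbb X\times\mathbb X$ and arbitrary real weights, that satisfies $\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le\theta/\varepsilon$ has*

$$|\mathcal D|\ge\mathsf d(\theta)/7000.$$

Consider all kernels and systems whose sequences (3) are bounded by $a$ and $b$. The two theorems and (8) show that, given enough data, the worst-case size needed for error $\eta$ is of order exactly $\mathsf d(\varepsilon\eta)$. The restriction on $\theta$ excludes little, because by (4) the empty dictionary suffices once $\theta\ge\sqrt{a_1b_1}$.

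To compare with (6), take $\theta=\kappa_0/\sqrt m$. The error is then $\mathcal O(\varepsilon^{-1}m^{-1/2})$, with no persistent term. Dominated convergence in (7) gives $\theta^2\mathsf d(\theta)\to0$ as $\theta\to0$. Thus $|\mathcal D|=o(m)$ for every fixed system, $\varepsilon$ and $\delta$. Part (i) needs no independence, so any guarantee for the dense estimator on trajectory data carries over.

A footnote in [2] suggests that the factor $\varepsilon^{-1}$ in the dense rate of [1] should be $\varepsilon^{-2}$. The order $\varepsilon^{-1}m^{-1/2}$ is in fact valid, by an argument of Smale and Zhou [13], and it is sharp. To see sharpness, let $N=10^4m\ge1/\varepsilon$, let $a$ consist of $N$ entries $1/N$, and take $b=(1,0,\dots)$ and $\theta=1/(4\sqrt N)$. Then $\mathsf d(\theta)\ge N$. Theorem 2 gives a system with $\kappa_0\le2$ on which every estimator (5) with $m$ pairs has error above $1/(400\varepsilon\sqrt m)$.

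A power of $\varepsilon$ can also be gained without changing the dictionary of [2]. In their sequential construction, each discarded pair has normalized product-kernel correlation greater than $\gamma$, in absolute value, with some retained pair.

**Proposition 1.** *Every such dictionary admits weights with $\beta\ge0$ for which*

$$\|\widehat{\mathcal K}_\varepsilon-\widetilde{\mathcal K}_\varepsilon\|\le\frac{2\kappa_0}{\varepsilon}\sqrt{(1-|\mathcal D|/m)(1-\gamma^2)}.$$

### A. Proof Sketch of Theorem 1

It is enough to preserve $\widetilde C_{XX}+\varepsilon I$ within a constant factor, while accurately preserving the correlation between features and residuals. We divide this correlation into blocks according to the dyadic sizes of $a_j$ and $b_k$. Each block is either preserved exactly by linear constraints or controlled approximately, whichever costs less. The costs add up to $\mathcal O(\mathsf d(\theta))$. A single barrier function then controls all approximate blocks together while weights are driven to zero. This avoids any loss from the number of blocks.

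## V. Proof of Theorem 1

### A. A Partial Coloring Lemma

Sparsification by repeated matrix partial coloring is due to Reis and Rothvoss [14], building on the barrier of [15]. We follow the deterministic walk of [16], [17]. Replacing dimension by trace in such barriers appears in [8], [18]. What we add is a factorization hypothesis that accommodates indefinite matrices with deleted blocks.

**Lemma 1.** *Let $D_1,\dots,D_N$ be symmetric matrices with finite expansions $D_i=\sum_lp_{il}\otimes q_{il}$, where*

$$\sum_{i,l}p_{il}\otimes p_{il}\preceq I,\qquad\sum_{i,l}\|q_{il}\|^2\le T$$

*and $T>0$. Let $\mathcal V\subseteq\mathbb R^N$ be a subspace of codimension at most $N/4-1$. There is $\xi\in\mathcal V\cap[-1,1]^N$, with at least $N/8$ entries equal to $-1$, such that*

$$\Big\|\sum_i\xi_iD_i\Big\|\le32\sqrt{T/N}.$$

*Proof.* Scale so that $T=1/4$, and replace $D_i$ by $D_i\oplus(-D_i)$. The hypotheses now hold with $\sum\|q_{il}\|^2\le1/2$. The matrix $D(\xi)=\sum_i\xi_iD_i$ has largest eigenvalue $\|D(\xi)\|$, and Cauchy-Schwarz gives $\|D(\xi)\|\le\|\xi\|_\infty$.

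Let $n$ be the new matrix size. Add a multiple of $I$ to $\sum q_{il}\otimes q_{il}$ to obtain $S$ with $\operatorname{tr}S=1$. Then $S\succeq I/(2n)$. Put $\sigma=4/\sqrt N$ and

$$\Psi(\xi)=\min_{u>\|D(\xi)\|}\left\{u+\sigma^2\operatorname{tr}\big[S(uI-D(\xi))^{-1}\big]\right\}.$$

We have $\Psi(0)=2\sigma$ and $\Psi(\xi)\ge\|D(\xi)\|$. At the minimizing $u$, let $R=(uI-D(\xi))^{-1}$. Stationarity, Cauchy-Schwarz and the lower bound on $S$ give, in turn,

$$\operatorname{tr}(SR^2)=\sigma^{-2},\qquad\operatorname{tr}(SR)\le\sigma^{-1},\qquad\|R\|\le\sqrt{2n}/\sigma.$$

For a unit vector $z$ and $0\le t\le t_0:=\sigma/\sqrt{8n}$, we have $\|tR^{1/2}D(z)R^{1/2}\|\le1/2$. Keep $u$ fixed and use $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$. This yields

$$\Psi(\xi+tz)\le\Psi(\xi)+\sigma^2t\operatorname{tr}(SRD(z)R)+2\sigma^2t^2Q(z),\tag{11}$$

where $Q(z)=\|S^{1/2}RD(z)R^{1/2}\|_{\rm HS}^2$. For the coordinate vectors $e_i$,

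$$\sum_i\sqrt{Q(e_i)}\le\sum_{i,l}\|S^{1/2}Rp_{il}\|\,\|R^{1/2}q_{il}\|\le\sqrt{\operatorname{tr}(SR^2)\operatorname{tr}(SR)}\le\sigma^{-3/2}.$$

Suppose fewer than $N/4$ entries of $\xi$ equal $\pm1$. By Markov's inequality, at least $N/2$ indices satisfy both $|\xi_i|<1$ and $\sqrt{Q(e_i)}\le4\sigma^{-3/2}/N$. On these coordinates, $Q$ has trace at most $4\sigma^{-3}/N$. The vectors supported there that lie in $\mathcal V$ and are orthogonal to $\xi$ form a space of dimension at least $N/4$. This space therefore contains a unit vector $z$ with $Q(z)\le16\sigma^{-3}/N^2$. Choose its sign so that the linear term in (11) is nonpositive.

Starting at $\xi=0$, repeatedly move along such a direction by the largest $t\le t_0$ that keeps $\xi$ in the cube. A move increases $\|\xi\|_2^2$ by $t^2$ and $\Psi$ by at most $32t^2/(\sigma N^2)$. Each move has length $t_0$ or fixes a new coordinate at $\pm1$. After at most $N+N/t_0^2$ moves, at least $N/4$ coordinates are fixed, and

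$$\|D(\xi)\|\le2\sigma+\frac{32}{\sigma N}=\frac{16}{\sqrt N}.$$

One of $\xi$ and $-\xi$ has at least $N/8$ entries equal to $-1$. ∎

### B. Sparsifying a Product with Two Spectra

**Lemma 2.** *Let $u_i\in U$ and $v_i\in V$, $i=1,\dots,m$, be vectors in finite-dimensional Hilbert spaces. Suppose the eigenvalues of $\frac1m\sum u_i\otimes u_i$ and $\frac1m\sum v_i\otimes v_i$ are bounded by nonincreasing summable sequences $a$ and $b$, and $0<\theta^2\le a_1b_1$. There is a probability vector $w$ with at most $c_0\mathsf d(\theta)$ nonzero entries such that $\Delta_i=w_i-1/m$ satisfies*

$$\Big\|\sum_i\Delta_i\,u_i\otimes v_i\Big\|\le\frac\theta2,\qquad\Big\|\sum_i\Delta_i\,u_i\otimes u_i\Big\|\le\frac{a_1}2.\tag{12}$$

Here $\mathsf d(\theta)\le(a_1\sum b_k+b_1\sum a_j)/\theta^2$, which is the stable-rank count of [8]. For $v_i=1$, it is at most $2\sum_j\min\{1,a_j/\theta^2\}$, which gives the quadrature rate of [11]. Merging the two spectra would lose a polynomial factor. If $a$ has $n$ equal nonzero entries and $b$ has one, then $\mathsf d\le2n$, whereas the pair $(a,a)$ gives $2n^2$ for small $\theta$.

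*Proof.* Write $\mathsf d=\mathsf d(\theta)$ and take $c_0=3\times10^7$. By (8), $\mathsf d\ge2$.

*Step 1: the blocks.* Let $\bar a_j$ be the smallest number $2^{-l}a_1$, with integer $l\ge0$, that is at least $\max\{a_j,\theta^2/(2b_1)\}$. Define $\bar b_k$ symmetrically. Then

$$\bar a_j<\max\{2a_j,\theta^2/b_1\},\qquad\bar b_k<\max\{2b_k,\theta^2/a_1\}.\tag{13}$$

Fix ordered eigenbases of the two covariance matrices. Let $P_s$ project onto the eigenvectors in $U$ with $\bar a_j=s$, and let $Q_t$ project onto those in $V$ with $\bar b_k=t$. We use only levels $s,t$ for which the ranks $n_s,n'_t$ are positive. Summing over the indices of these eigenvectors, put

$$c_{st}=\frac s{\theta^2}\sum_{\bar b_k=t}b_k,\qquad c'_{st}=\frac t{\theta^2}\sum_{\bar a_j=s}a_j.$$

Call $(s,t)$ *exact* if $n_sn'_t\le c_{st}+c'_{st}$, and *approximate* otherwise. We claim that

$$\sum_{s,t}\min\{n_sn'_t,\,c_{st}+c'_{st}\}\le12\,\mathsf d.\tag{14}$$

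Let $z_k=b_k/\theta^2$. First,

$$\min\{n_sn'_t,c_{st}\}\le\sum_{\bar b_k=t}\min\{n_s,2sz_k\}.$$

If $t\ge\theta^2/a_1$, this holds because $b_k\le t<2b_k$ throughout the group. Otherwise it holds because $sz_k\le1\le n_s$.

Next, for any $j$, the levels above $\bar a_j$ contain at most $j-1$ eigenvectors, and the remaining levels sum to at most $2\bar a_j$. By (13),

$$\sum_s\min\{n_s,2sz_k\}\le j-1+4\bar a_jz_k\le j-1+8a_jz_k+4b_k/b_1.$$

Since $\theta^2\le a_1b_1$, (8) gives $b_k/b_1\le h_a(z_k)$. Minimizing over $j$ therefore bounds the left side by $12h_a(z_k)$. Sum over $k$ and add the symmetric estimate for $c'_{st}$ to obtain (14).

*Step 2: one matrix per sample.* Define

$$\bar u_i=\sum_ss^{-1/2}P_su_i,\qquad\bar v_i=\sum_tt^{-1/2}Q_tv_i,\qquad M_i=\sum_{(s,t)\text{ approx.}}P_su_i\otimes Q_tv_i.$$

The empirical covariances of $\bar u_i$ and $\bar v_i$ are at most $I$. On $U\oplus V\oplus U\oplus V$, let

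$$F_i=(\bar u_i\otimes\bar u_i)\oplus(\bar v_i\otimes\bar v_i)\oplus\frac1\theta\begin{pmatrix}0&M_i\\M_i^*&0\end{pmatrix},$$

and set

$$\omega_i=\|\bar u_i\|^2+\|\bar v_i\|^2+\frac1{\theta^2}\sum_{(s,t)\text{ approx.}}\big(s\|Q_tv_i\|^2+t\|P_su_i\|^2\big).$$

We have $b_k/\bar b_k\le\min\{1,2a_1z_k\}\le2h_a(z_k)$, and symmetrically for $a_j/\bar a_j$. Together with (14), this gives $\frac1m\sum\omega_i\le14\,\mathsf d$.

Call $w\ge0$ *admissible* if $\|\sum\Delta_iF_i\|\le1/2$ and

$$\sum_i\Delta_i=0,\qquad\sum_i\Delta_i\omega_i=0,\qquad\sum_i\Delta_i\,P_su_i\otimes Q_tv_i=0\ \text{ for all exact }(s,t).\tag{15}$$

By (14), these are at most $12\,\mathsf d+2$ scalar equations. An admissible $w$ satisfies (12), because $\sum\Delta_iu_i\otimes v_i=\sum\Delta_iM_i$ and every level $s$ is at most $a_1$.

*Step 3: reducing the support.* Let $w$ be admissible with $N>c_0\mathsf d$ nonzero entries. Then $\sum w_i\bar u_i\otimes\bar u_i\preceq2I$, and likewise for $\bar v_i$. Expand $M_i$ by rows and $M_i^*$ by its own rows:

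$$M_i=\sum_sP_s\bar u_i\otimes\Big(\sqrt s\!\sum_{t:(s,t)\text{ approx.}}\!Q_tv_i\Big),\qquad M_i^*=\sum_tQ_t\bar v_i\otimes\Big(\sqrt t\!\sum_{s:(s,t)\text{ approx.}}\!P_su_i\Big).$$

This expresses $D_i=w_iF_i$ as $\sum_lp_{il}\otimes q_{il}$. In the four summands of the space, the vectors $p_{il}$ are $\sqrt{w_i/2}$ times $\bar u_i$, $\bar v_i$, $P_s\bar u_i$ and $Q_t\bar v_i$, respectively. The $P_s$ are mutually orthogonal, as are the $Q_t$. Hence

$$\sum_{i,l}p_{il}\otimes p_{il}\preceq I,\qquad\sum_{i,l}\|q_{il}\|^2=2\sum_iw_i\omega_i\le28\,\mathsf d.$$

Apply Lemma 1 on the support of $w$, with $\mathcal V$ the space of $\xi$ for which $(w_i\xi_i)_i$ solves the equations (15). Replace $w_i$ by $w_i(1+\xi_i)$. This preserves nonnegativity and (15), leaves at most $7N/8$ nonzero entries, and changes $\sum\Delta_iF_i$ by at most $32\sqrt{28\,\mathsf d/N}$ in norm.

Start with uniform weights and repeat while $N>c_0\mathsf d$. The support sizes decrease geometrically, so the accumulated change after any round is at most

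$$\frac{32\sqrt{28/c_0}}{1-\sqrt{7/8}}<\frac12.$$

By induction, every iterate is admissible. The last one has the required support. ∎

### C. The Sparsification Error

If $\theta^2\ge\tilde a_1\tilde b_1$, return the empty dictionary and use (4). Otherwise, put

$$W=\widetilde C_{XX}+\varepsilon I,\qquad u_i=\sqrt\varepsilon\,W^{-1/2}\phi(x_i),\qquad v_i=\phi(y_i)-\widetilde{\mathcal K}_\varepsilon^*\phi(x_i).$$

By (2) and the inequality $\varepsilon\lambda/(\lambda+\varepsilon)\le\min\{\lambda,\varepsilon\}$, Lemma 2 applies with $\tilde a,\tilde b$. Take $\alpha=\beta=w$. Since $\tilde a_1\le\varepsilon$, the second bound in (12) gives $\widehat W:=\widehat C_{XX}+\varepsilon I\succeq W/2$. The empirical version of (2) gives

$$\widehat W(\widehat{\mathcal K}_\varepsilon-\widetilde{\mathcal K}_\varepsilon)=\sum_i\Delta_i\,\phi(x_i)\otimes v_i=\varepsilon^{-1/2}W^{1/2}\sum_i\Delta_i\,u_i\otimes v_i.$$

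Now $\|\widehat W^{-1}W^{1/2}\|\le\|\widehat W^{-1/2}\|\,\|\widehat W^{-1/2}W^{1/2}\|\le\sqrt{2/\varepsilon}$. The first bound in (12) then proves part (i).

### D. The Sampling Error

We adapt the residual argument of [13]. Its Lemma 2 states that the mean of $m$ i.i.d. Hilbert-valued variables, with norm at most $M$ and second moment at most $\sigma^2$, is within

$$\frac{2M\log(2/\delta')}m+\sqrt{\frac{2\sigma^2\log(2/\delta')}m}$$

of its expectation with probability at least $1-\delta'$.

Let $r_i=\phi(y_i)-\mathcal K_\varepsilon^*\phi(x_i)$. By (2),

$$W(\widetilde{\mathcal K}_\varepsilon-\mathcal K_\varepsilon)=\frac1m\sum_i\phi(x_i)\otimes r_i-\mathbb E[\phi(X)\otimes r].$$

Put $\rho=\sqrt{\kappa_0/\varepsilon}$ and $t=\sqrt{\log(4/\delta)/m}$. By (2) and (4), we may take $M=\kappa_0(1+\rho)$ and $\sigma=\kappa_0$ in the Hilbert-Schmidt norm. With probability at least $1-\delta/2$,

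$$\frac\varepsilon{\kappa_0}\|\widetilde{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le\sqrt2\,t+2(1+\rho)t^2.$$

This is at most $4t$ when $t\max\{1,\rho\}\le1/2$. In the remaining case, (4) and its empirical version bound the left side by $2/\max\{1,\rho\}<4t$. Together with part (i), this proves (9).

### E. From Empirical to Population Spectra

Let $\Sigma$ be the covariance operator of $\phi(X)\oplus\phi(Y)$, and put $\nu=8\kappa_0L/m$. The hypothesis of (10) says that $2\nu\le\varepsilon$. We first show that, with probability at least $1-\delta/6$,

$$\widetilde\Sigma\preceq2(\Sigma+\nu I).\tag{16}$$

Independent random matrices $0\preceq Z_i\preceq I$ satisfy [19, Lemmas 3.4 and 5.8]

$$\mathbb E\operatorname{tr}\exp\Big(\sum Z_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum\mathbb EZ_i\Big).$$

For a finite-rank orthogonal projection $\Pi$, let $\zeta_i=\Pi(\Sigma+\nu I)^{-1/2}(\phi(x_i)\oplus\phi(y_i))$. Then $\|\zeta_i\|^2\le m/(4L)$ and $\mathbb E[\zeta_i\otimes\zeta_i]\preceq I$. Take $Z_i=(4L/m)\,\zeta_i\otimes\zeta_i$. By convexity of the exponential,

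$$\mathbb E\operatorname{tr}\big(e^{\sum Z_i}-I\big)\le e^{4(e-1)L}\,\mathbb E\|\zeta_1\|^2\le me^{7L}.$$

Thus $\|\frac1m\sum\zeta_i\otimes\zeta_i\|>2$ has probability at most $me^{7L}/(e^{8L}-1)\le\delta/6$. Letting $\Pi$ increase to $I$ proves (16).

The empirical version of (1), with $A=\mathcal K_\varepsilon$, gives

$$\widetilde C_{Y|X}\preceq\Gamma:=\frac1m\sum_ir_i\otimes r_i+\varepsilon\mathcal K_\varepsilon^*\mathcal K_\varepsilon.$$

On the event (16),

$$\Gamma\preceq2\,\mathbb E[r\otimes r]+(2\nu+\varepsilon)\mathcal K_\varepsilon^*\mathcal K_\varepsilon+2\nu I\preceq2C_{Y|X}+2\nu I.$$

Consequently $\tilde b_k\le2b_k+2\nu$, and (16) directly gives $\tilde a_j\le2a_j+2\nu$. Substituting in (7),

$$\widetilde{\mathsf d}(\theta)\le2\sum_kh_a(\tilde b_k/\theta^2)+2\sum_jh_b(\tilde a_j/\theta^2)+4\nu\kappa_0/\theta^2.\tag{17}$$

To bound the first sum, let $f(t)=h_a(t/\theta^2)$. Choose a complete orthonormal eigenbasis $(e_k)$ of $C_{Y|X}$, and let $f'_k$ be the right derivative of $f$ at the corresponding eigenvalue. Set $V_i=\sum_kf'_k\langle r_i,e_k\rangle^2$. Jensen's inequality and the tangent bound for a concave function give

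$$\sum_kf(\tilde b_k)\le\operatorname{tr}f(\Gamma)\le\sum_kf(\langle e_k,\Gamma e_k\rangle)\le\operatorname{tr}f(C_{Y|X})+\frac1m\sum_iV_i-\mathbb EV_1.$$

Since $tf'(t)\le f(t)$, (2) implies $\mathbb EV_1\le\operatorname{tr}f(C_{Y|X})$. Also,

$$0\le V_i\le a_1\kappa_0(1+\rho)^2/\theta^2\le\bar V:=4\kappa_0^2/\theta^2.$$

We have $\mathbb Ee^{V_i/\bar V}\le e^{(e-1)\mathbb EV_i/\bar V}$. By Markov's inequality, $\frac1m\sum V_i\le2\,\mathbb EV_1+\bar VL/m$ except with probability $e^{-L}$. Outside that event,

$$\sum_kh_a(\tilde b_k/\theta^2)\le2\sum_kh_a(b_k/\theta^2)+\frac{4\kappa_0^2L}{m\theta^2}.$$

For the second sum in (17), repeat the argument with $f(t)=h_b(\min\{t,\varepsilon\}/\theta^2)$, replacing $\Gamma$, $C_{Y|X}$ and $r_i$ by $\widetilde C_{XX}$, $C_{XX}$ and $\phi(x_i)$. Here $\bar V=\kappa_0^2/\theta^2$ suffices. Therefore

$$\widetilde{\mathsf d}(\theta)\le4\,\mathsf d(\theta)+\frac{42\kappa_0^2L}{m\theta^2}.$$

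The failure probabilities total at most $\delta/2+\delta/6+2e^{-L}<\delta$. This proves Theorem 1. ∎

## VI. Proofs of Theorem 2 and Proposition 1

### A. The Lower Bound

Put $\vartheta=4\theta$. When $a_1b_k\ge\vartheta^2$, let $H_k=\max\{j:a_jb_k\ge j\vartheta^2\}$. There are finitely many such $k$. Let $\mathcal T$ be the set of remaining indices, and note that $1\notin\mathcal T$. Choosing $j=H_k+1$ or $j=1$ in (7) gives

$$\sum_kh_a(b_k/\vartheta^2)\le3\sum_{k\notin\mathcal T}H_k+\frac{a_1}{\vartheta^2}\sum_{k\in\mathcal T}b_k.\tag{18}$$

The other half of $\mathsf d(\vartheta)$ has a symmetric bound. We build one system for each of the four terms.

We specify a kernel by Euclidean feature vectors. Its RKHS is isometric to their span, and we extend all covariance operators by zero. The vectors $e_j,f_k$ below are jointly orthonormal. Throughout, the estimator has $d$ pairs and $\varepsilon\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le\theta$.

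*The counting terms.* For $l\ge0$, let

$$I_l=\{j:2^{l-1}<j\le2^l\},\qquad J_l=\{k:2^l\le H_k<2^{l+1}\}.$$

Keep only those $l$ with $J_l\ne\emptyset$. Put $s_l=a_{2^l}$ and $t_l=\min_{k\in J_l}b_k$. Then

$$s_lt_l\ge|I_l|\vartheta^2,\qquad\sum_kH_k\le4\sum_l|I_l||J_l|.$$

Choose $l$ with probability $\pi_l$ proportional to $|I_l|s_l+|J_l|t_l$. Then choose $j\in I_l$ and $k\in J_l$ independently and uniformly, and set

$$\phi(X)=\sqrt{|I_l|s_l/\pi_l}\;e_j,\qquad\phi(Y)=\sqrt{|J_l|t_l/\pi_l}\;f_k.$$

The covariances are diagonal, with entries $s_l\le a_j$ and $t_l\le b_k$. The bound on $\kappa_0$ holds by the choice of $\pi_l$.

Since $s_l\le\varepsilon$, each entry of $\varepsilon\mathcal K_\varepsilon$ in the block $I_l\times J_l$ has square at least

$$\frac{s_lt_l}{4|I_l||J_l|}\ge\frac{4\theta^2}{|J_l|}.$$

The estimator can therefore vanish on at most a quarter of any row of this block. On the other hand, $\widehat C_{XX}$ is diagonal for any weights, so $\widehat{\mathcal K}_\varepsilon$ has at most $d$ nonzero entries. Thus $d\ge\frac34\sum_l|I_l||J_l|$, which gives

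$$3\sum_kH_k\le16d.$$

For the symmetric term, exchange $a$ and $b$ when defining the blocks, keep the features built from $a$ for $X$, and argue with columns.

*The tail terms.* These are analogous to the quadrature lower bounds of [20]. A zero tail needs no argument. Otherwise, choose a finite $\mathcal T'\subseteq\mathcal T$ with $\tau:=\sum_{\mathcal T'}b_k\ge\frac12\sum_{\mathcal T}b_k$. Let $\phi(X)=\sqrt{a_1}e_1$, and for $k\in\mathcal T'$ let

$$\phi(Y)=\psi_k:=(\sqrt{b_1}f_1+\sqrt\tau f_k)/\sqrt2\quad\text{with probability }b_k/\tau.$$

Since $\psi_k\otimes\psi_k\preceq b_1f_1\otimes f_1+\tau f_k\otimes f_k$, the spectral and kernel bounds hold. The vector

$$g=\varepsilon\mathcal K_\varepsilon^*e_1=\frac{\varepsilon\sqrt{a_1}}{\varepsilon+a_1}\,\mathbb E\phi(Y)$$

has first coordinate $g_1$ and remainder $g_\perp$ satisfying

$$g_1\ge\sqrt{a_1b_1/8},\qquad\|g_\perp\|^2\le\vartheta^2/2.\tag{19}$$

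The vector $\varepsilon\widehat{\mathcal K}_\varepsilon^*e_1$ is a combination of at most $d$ features. After removing its component along $e_1$, we obtain $\|g-\sum c_k\psi_k\|\le\theta$ with at most $d$ nonzero $c_k$. By (19) and $\theta\le\sqrt{a_1b_1}/4$,

$$\sqrt{b_1/2}\,\sum_kc_k\ge\frac{\sqrt{a_1b_1}}{10},\qquad\sqrt{\tau/2}\,\|c\|_2\le\theta+\frac{\vartheta}{\sqrt2}\le\vartheta.$$

Cauchy-Schwarz gives $d\ge a_1\tau/(100\vartheta^2)$. The tail term in (18) is thus at most $200d$.

For the symmetric tail, use a finite set of indices with $a_jb_1<\vartheta^2$ whose sum $\tau=\sum a_j$ is at least half of that tail. Let $\phi(Y)=\sqrt{b_1}f_1$, and let $\phi(X)=(\sqrt{a_1}e_1+\sqrt\tau e_j)/\sqrt2$ with probability $a_j/\tau$.

Write $C=C_{XX}$ and $C'=\varepsilon C(C+\varepsilon I)^{-1}$. As $\|C\|\le\varepsilon$, we have $C/2\preceq C'\preceq C$. Since $Ce_1=\sqrt{a_1/2}\,\mathbb E\phi(X)$,

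$$g:=\varepsilon\mathcal K_\varepsilon f_1=\sqrt{2b_1/a_1}\;C'e_1.$$

The identity $\langle Ce_1,e_1\rangle=a_1/2$ gives the first bound in (19). For a unit vector $q\perp e_1$, Cauchy-Schwarz for $C'$ gives $\langle g,q\rangle^2\le b_1\langle Cq,q\rangle\le\vartheta^2/2$, which is the second. Finally, $\varepsilon\widehat{\mathcal K}_\varepsilon=\widehat C_{XY}-\widehat C_{XX}\widehat{\mathcal K}_\varepsilon$ has range in the span of $d$ features. The preceding argument applies unchanged.

Let $d_*$ be the largest of the four lower bounds on $d$. Then

$$\mathsf d(\theta)\le16\,\mathsf d(\vartheta)\le16\cdot2\,(16+200)\,d_*\le7000\,d_*.$$

The corresponding system proves Theorem 2. ∎

### B. Reweighting a Coherent Dictionary

Assign each discarded index $i$ to a retained index $c(i)$ with correlation above $\gamma$, and assign retained indices to themselves. Let $s_i\phi(x_{c(i)})$ and $t_i\phi(y_{c(i)})$ be the orthogonal projections of $\phi(x_i)$ and $\phi(y_i)$ onto the corresponding lines. Take

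$$\alpha_j=\frac1m\sum_{c(i)=j}s_it_i,\qquad\beta_j=\frac1m\sum_{c(i)=j}s_i^2.$$

Let $A,B:\mathbb R^m\to\mathcal H$ have columns $\phi(x_i)/\sqrt m$ and $\phi(y_i)/\sqrt m$, and let $\bar A,\bar B$ have the projected columns. All four have norm at most $\sqrt{\kappa_0}$. The product-kernel correlation is a product of two cosines, so each exceeds $\gamma$ in absolute value. Hence

$$\|A-\bar A\|^2,\ \|B-\bar B\|^2\le\kappa_0(1-|\mathcal D|/m)(1-\gamma^2).$$

With $G(A)=(AA^*+\varepsilon I)^{-1}A$, we have $\widetilde{\mathcal K}_\varepsilon=G(A)B^*$ and $\widehat{\mathcal K}_\varepsilon=G(\bar A)\bar B^*$. The operator $G(A)$ is the upper right block of

$$\left[\begin{pmatrix}0&A\\A^*&0\end{pmatrix}-\mathrm i\sqrt\varepsilon\,I\right]^{-1}.$$

The resolvent identity gives $\|G(A)-G(\bar A)\|\le\|A-\bar A\|/\varepsilon$. Also $\|G(\bar A)\|\le\sqrt{\kappa_0}/\varepsilon$. The triangle inequality proves Proposition 1. ∎

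## VII. Computing the Estimator and Its Eigenfunctions

All vectors in Section V-C lie in the span of the $2m$ observed features, so their coordinates come from one Gram matrix. Lemma 2 takes $\mathcal O(\log m)$ rounds on matrices of size $\mathcal O(m)$, with $\mathcal O(m^3)$ moves per round. The algorithm therefore uses polynomially many arithmetic operations, eigendecompositions and scalar root computations.

The output has the form (5), so the eigenfunction procedure of [2, Section VI] applies. On the dictionary, let $A=\operatorname{diag}(w)$, $G_{XX}=[\kappa(x_i,x_j)]$ and $G_{YX}=[\kappa(y_i,x_j)]$. An eigenvector $v$ of $(AG_{XX}+\varepsilon I)^{-1}AG_{YX}$ with nonzero eigenvalue gives the eigenfunction $\sum_iv_i\kappa(x_i,\cdot)$.

## VIII. Examples

We evaluate the size needed for error $\eta$ by setting $\theta=\varepsilon\eta$. The state dimension is $n$.

*Polynomial decay.* Suppose $a_j,b_j=\mathcal O(j^{-2p})$ with $p>1/2$. Then $h_a(z)$ and $h_b(z)$ are $\mathcal O(\min\{z,z^{1/(2p+1)}\})$. With $k_0=\theta^{-1/p}$,

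$$\mathsf d(\theta)=\mathcal O\Big(\sum_{k\le k_0}(k_0/k)^{2p/(2p+1)}+\sum_{k>k_0}(k_0/k)^{2p}\Big)=\mathcal O\big((\varepsilon\eta)^{-1/p}\big).$$

There is no logarithmic factor. For $a_j=\min\{j^{-2p},\varepsilon\}$ and $b_k=k^{-2p}$, (8) gives $\mathsf d(\theta)\ge\lfloor\theta^{-1/p}\rfloor$ throughout the range of Theorem 2, so this order is optimal for the class.

For a Sobolev kernel of order $s$ on a cube and bounded marginal densities, the upper bound holds with $p=s/n$. Thus $\mathcal O(m^{n/(2s)})$ transitions retain the rate $\varepsilon^{-1}m^{-1/2}$. The stable-rank count requires order $m$ for the same guarantee.

*Gaussian kernels.* Here $a_j,b_j=\mathcal O(e^{-cj^{1/n}})$ for every law on a compact set [18]. Both tail sums fall below $\theta^2$ after $J=\mathcal O(\log^n(1/\theta))$ terms. Splitting (7) at $J$ gives

$$\mathsf d(\varepsilon\eta)=\mathcal O\big(\log^{2n}(1/(\varepsilon\eta))\big).$$

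If the support of $(X,Y)$ has interior, a saturated coherent dictionary has order $(1-\gamma^2)^{-n}$ elements. Certifying error $\eta$ through (6) then takes order $(\varepsilon^2\eta)^{-2n}$ transitions.

*Deterministic dynamics.* Suppose $Y=T(X)$ and composition with $T$ is a bounded operator $\mathcal K$ on $\mathcal H$. Then

$$C_{Y|X}=\varepsilon\,\mathcal K^*C_{XX}(C_{XX}+\varepsilon I)^{-1}\mathcal K,$$

so $b_k\le\|\mathcal K\|^2a_k$. By (8),

$$\mathsf d(\varepsilon\eta)\le\frac{2\|\mathcal K\|^2}{\eta^2}\sum_j\min\Big\{1,\frac{\lambda_j(C_{XX})}\varepsilon\Big\}.$$

For eigenvalues of order $j^{-2p}$ and fixed $\eta$, this is $\mathcal O(\varepsilon^{-1/(2p)})$, the square root of the worst-case size. The algorithm obtains this saving without being told that the system is deterministic.

## IX. Conclusions and Future Directions

The quantity (7) determines the worst-case size of a sparse kernel Koopman estimator for every pair of spectra. Nonnegative weights shared by both covariance estimates attain it. The optimality is over spectral classes, so a particular kernel or system may admit a smaller dictionary.

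Three limitations suggest further work. Our constant $c_0$ is large and has not been optimized. The algorithm starts from the dense estimator, so it reduces storage and subsequent computation but not training time. Finally, the weights depend on $\varepsilon$, and we have not determined the size needed to serve all regularization parameters at once.
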